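# A short convergence proof for a modification of the Chebyshev method

Claude

*Autonomous unpublished manuscript*

Ezquerro (1997) replaced the second derivative in Chebyshev's method by a fixed bounded bilinear operator $A$ and proved two Kantorovich-type theorems for the resulting iteration, by two separate analyses. We deduce both from one elementary estimate. The assumptions are a Lipschitz condition on $F'(x)-A(x,\cdot)$, the Kantorovich inequality, and the inclusion of a ball in the domain. The constants, convergence estimates and uniqueness radii of both theorems are kept. A domain condition, missing from the printed form of the second theorem, is shown to be needed. We also recover the explicit upper error bound and correct the lower one.

## 1. Introduction

This note concerns the iterative solution of an equation

$$F(x)=0, \tag{1.1}$$

where $F:\Omega\subseteq X\to Y$ is Fréchet differentiable, $X$ and $Y$ are Banach spaces, and $\Omega$ is open and convex. Throughout, $x_0\in\Omega$ is a point at which $\Gamma_0=F'(x_0)^{-1}\in\mathcal L(Y,X)$ exists.

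Chebyshev's method corrects each Newton step by a term containing $F''(x_n)$. Ezquerro (1997) proposed using instead a fixed bounded bilinear operator $A:X\times X\to Y$, which need not be symmetric:

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-\tfrac12F'(x_n)^{-1}A(y_n-x_n,\,y_n-x_n),\qquad n\geqslant0. \tag{1.2}$$

That paper has two convergence theorems. The first (Theorem 2.4 there) treats twice-differentiable operators. Its proof uses a sign analysis of the derivative of the scalar iteration function, a representation of $F(x_{n+1})$ by three integrals involving $F''$, and an induction on four statements. The second (Theorem 3.3 there) treats operators with a Lipschitz derivative. Its proof starts afresh, with another decomposition, a polynomial containing an extra parameter $N$, and another induction on four statements. Hernández & Salanova (1999) study a related family of second-order iterations under a Lipschitz condition. We know of no later work that shortens the two original proofs.

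Our aim is to replace both analyses by a single short one. We apply the first-order Taylor estimate to $F(x)-\frac12A(x,x)$ rather than to $F$. What remains of $F(x_{n+1})$ is then a difference of two squares, $\frac12[A(h,h)-A(d,d)]$, and factoring it gives exactly the required bound. This is done in Section 2. In Section 3, the first theorem follows by the mean value inequality and the second by the triangle inequality.

The surrounding tools are classical. Majorizing sequences come from Kantorovich & Akilov (1982) and Ortega (1968), and the affine-invariant form of the hypotheses from Deuflhard & Heindl (1979). Ferreira & Svaiter (2012) simplified the proof for Newton's method by carrying only a residual bound and a distance bound through the induction, and by expanding the scalar polynomial to reach its root. We borrow both devices. The uniqueness argument is the standard one, also used by Ezquerro, and the quotient used for the error bounds comes from Ostrowski (1973). The only results we quote are basic calculus in Banach spaces and the Banach lemma: if $T\in\mathcal L(X,X)$ and $\|I-T\|\leqslant\rho<1$, then $T$ is invertible and $\|T^{-1}\|\leqslant1/(1-\rho)$.

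Three points in the printed statements need care.

- Uniqueness in an open ball must mean that the ball contains no solution other than the limit, since in the borderline case the limit can lie on the boundary (Example 2.5).
- The second theorem is printed with no condition on the size of $\Omega$, and is false without one (Example 3.4). We use the condition of the first theorem.
- The explicit lower bound for the scalar error, which is not part of either convergence theorem, is incorrect as printed (Example 3.5).

We write $B(x,r)$ and $\overline{B(x,r)}$ for the open and closed balls with centre $x$ and radius $r$. The norm of a bilinear operator is $\|A\|=\sup\{\|A(u,v)\|:\|u\|,\|v\|\leqslant1\}$.

## 2. A single analysis: convergence when $F'(x)-A(x,\cdot)$ is Lipschitz

Let $K>0$, $\eta>0$ and $0\leqslant c\leqslant K$. We work with these conditions:

**(H1)** $\|\Gamma_0F(x_0)\|\leqslant\eta$ and $\|\Gamma_0A\|\leqslant c$.

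**(H2)** $\|\Gamma_0[F'(x)-F'(y)-A(x-y,\cdot)]\|\leqslant(K-c)\|x-y\|$ for $x,y\in\Omega$.

**(H3)** $2K\eta\leqslant1$, so that the polynomial

$$q(t)=\tfrac K2t^2-t+\eta \tag{2.1}$$

has roots $0<t^*\leqslant t^{**}$.

**(H4)** $\overline{B(y_0,t^*-\eta)}\subset\Omega$.

Applying (1.2) to $q$, with the bilinear form $(u,v)\mapsto cuv$ and starting point $t_0=0$, gives the scalar sequences

$$s_n=t_n+\delta_n,\qquad t_{n+1}=s_n+\frac{c\,\delta_n^2}{2m_n},\qquad\text{where}\quad m_n=1-Kt_n,\quad \delta_n=\frac{q(t_n)}{m_n}. \tag{2.2}$$

Note that $m_n=-q'(t_n)$ and $s_0=\eta$.

**LEMMA 2.1** Under (H3), the sequences (2.2) are well defined, $m_n>0$, $t_n<s_n\leqslant t_{n+1}<t^*$, and $t_n\to t^*$. For every real $t$,

$$2q(t)+2m_n(t-t_{n+1})=K(t-t_n)^2-c\,\delta_n^2. \tag{2.3}$$

*Proof.* Suppose $t_n<t^*$, as is true for $n=0$. Put $u_n=t^*-t_n$ and $v_n=t^{**}-t_n$. From $q(t)=\frac K2(t^*-t)(t^{**}-t)$ we get

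$$m_n=\tfrac K2(u_n+v_n)\geqslant Ku_n>0,\qquad 0<\delta_n=\frac{u_nv_n}{u_n+v_n}<u_n. \tag{2.4}$$

Thus $t_{n+1}$ is defined and $t_n<s_n\leqslant t_{n+1}$. Identity (2.3) follows from the expansion $2q(t)=2q(t_n)-2m_n(t-t_n)+K(t-t_n)^2$, since $2q(t_n)=2m_n(t_{n+1}-t_n)-c\delta_n^2$ by (2.2). At $t=t^*$ it reads $2m_nu_{n+1}=Ku_n^2-c\delta_n^2$. By (2.4) and $0\leqslant c\leqslant K$, this gives $0<u_{n+1}\leqslant u_n/2$. □

Multiplying $F$ and $A$ on the left by the same invertible linear operator changes neither the iterates nor the solutions. In the proofs of this section we therefore replace $F$ and $A$ by $\Gamma_0F$ and $\Gamma_0A$, and take $\Gamma_0=I$. Then (H1) and (H2) give

$$\|F'(x)-F'(y)\|\leqslant K\|x-y\|,\qquad x,y\in\Omega. \tag{2.5}$$

The next lemma is the central estimate.

**LEMMA 2.2** Assume (H1)–(H3). Let $x_n,y_n,x_{n+1}$ be related by (1.2), with $x_n,x_{n+1}\in\Omega$ and

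$$\|y_n-x_n\|\leqslant s_n-t_n,\qquad\|x_{n+1}-y_n\|\leqslant t_{n+1}-s_n. \tag{2.6}$$

Then $\|\Gamma_0F(x_{n+1})\|\leqslant q(t_{n+1})$.

*Proof.* Put $d=y_n-x_n$, $h=x_{n+1}-x_n$ and $\tau=t_{n+1}-t_n$. Then $\|d\|\leqslant\delta_n$, $\|h-d\|\leqslant\tau-\delta_n$ and $\|h\|\leqslant\tau$. By (H2), the remainder

$$R=F(x_{n+1})-F(x_n)-F'(x_n)h-\tfrac12A(h,h)=\int_0^1\big[F'(x_n+\sigma h)-F'(x_n)-A(\sigma h,\cdot)\big]h\,d\sigma$$

satisfies $2\|R\|\leqslant(K-c)\tau^2$. By (1.2), $F(x_n)+F'(x_n)h=-\frac12A(d,d)$. Hence

$$2F(x_{n+1})=2R+A(h,h)-A(d,d)=2R+A(h,h-d)+A(h-d,d), \tag{2.7}$$

and so

$$2\|F(x_{n+1})\|\leqslant(K-c)\tau^2+c(\tau+\delta_n)(\tau-\delta_n)=K\tau^2-c\,\delta_n^2.$$

The right-hand side equals $2q(t_{n+1})$, by (2.3) at $t=t_{n+1}$. □

**THEOREM 2.3** Assume (H1)–(H4).

(a) The iterates $x_n,y_n$ of (1.2) are well defined, lie in $\overline{B(x_0,t^*)}\cap\Omega$, and converge to a solution $x^*$ of (1.1) in that set. Moreover,

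$$\|x^*-x_n\|\leqslant t^*-t_n,\qquad\|x^*-y_n\|\leqslant t^*-s_n,\qquad n\geqslant0. \tag{2.8}$$

(b) Let $L>0$ satisfy $\|I-\Gamma_0F'(x)\|\leqslant L\|x-x_0\|$ on $\Omega$. Then every solution $z\in\Omega$ other than $x^*$ satisfies $\|z-x_0\|\geqslant2/L-t^*$. One may always take $L=K$, for which $2/L-t^*=t^{**}$.

*Proof.* (a) Suppose that $x_n\in\Omega$, that $\|F(x_n)\|\leqslant q(t_n)$, and that (2.6) holds at all smaller indices. For $n=0$ this is true by (H1).

Summing (2.6) gives $\|x_n-x_0\|\leqslant t_n$, so $\|I-F'(x_n)\|\leqslant Kt_n=1-m_n$ by (2.5). By the Banach lemma, $F'(x_n)^{-1}$ exists and has norm at most $1/m_n$. Therefore

$$\|y_n-x_n\|\leqslant\frac{q(t_n)}{m_n}=\delta_n,\qquad\|x_{n+1}-y_n\|\leqslant\frac{c\,\delta_n^2}{2m_n},$$

which is (2.6) at index $n$. Summing from $y_0$ gives $\|x_{n+1}-y_0\|\leqslant t_{n+1}-s_0\leqslant t^*-\eta$, so $x_{n+1}\in\Omega$ by (H4). Lemma 2.2 completes the induction.

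By (2.6), any two terms of $x_0,y_0,x_1,y_1,\dots$ are at most as far apart as the corresponding terms of $t_0,s_0,t_1,s_1,\dots$, and the latter sequence increases to $t^*$. The former is therefore Cauchy, and its limit $x^*$ satisfies (2.8). For the same reason, $x^*$ and all terms from $y_0$ onwards lie in $\overline{B(y_0,t^*-\eta)}\subset\overline{B(x_0,t^*)}\cap\Omega$. Since $\|F(x_n)\|\leqslant q(t_n)\to0$, continuity gives $F(x^*)=0$.

(b) As $F(z)=F(x^*)$, we have

$$z-x^*=\int_0^1\big[I-F'((1-\sigma)x^*+\sigma z)\big](z-x^*)\,d\sigma.$$

Taking norms and dividing by $\|z-x^*\|$ gives

$$1\leqslant\tfrac L2\big(\|x^*-x_0\|+\|z-x_0\|\big)\leqslant\tfrac L2\big(t^*+\|z-x_0\|\big).$$

The last assertion follows from (2.5) and $t^*+t^{**}=2/K$. □

This finishes the convergence proof. Identity (2.3) also makes the estimates explicit.

**THEOREM 2.4** Assume (H3), and put $\lambda=c/K$ and $\theta=t^*/t^{**}$.

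(a) If $t^*<t^{**}$, let $\mu_0=\theta$ and $\mu_n=(1-\lambda)^{2^n-1}\theta^{2^n}$ for $n\geqslant1$. Then

$$(t^{**}-t^*)\frac{\mu_n}{1-\mu_n}\leqslant t^*-t_n\leqslant(t^{**}-t^*)\frac{\theta^{2^n}}{1-\theta^{2^n}},\qquad n\geqslant0.$$

Both inequalities are equalities if $n=0$ or $c=0$, and both are strict otherwise.

(b) If $t^*=t^{**}$, then $t^*-t_n=t^*\left(\frac12-\frac\lambda8\right)^n$ for $n\geqslant0$.

*Proof.* Evaluating (2.3) at the two roots and using (2.4), we find

$$u_{n+1}=\frac{u_n^2-\lambda\delta_n^2}{u_n+v_n},\qquad v_{n+1}=\frac{v_n^2-\lambda\delta_n^2}{u_n+v_n}.$$

In case (a), put $\theta_n=u_n/v_n$. Since $0<\delta_n<u_n<v_n$,

$$(1-\lambda)\theta_n^2\leqslant\theta_{n+1}=\frac{u_n^2-\lambda\delta_n^2}{v_n^2-\lambda\delta_n^2}\leqslant\theta_n^2,$$

with equalities if $\lambda=0$ and strict inequalities otherwise. Hence $\mu_n\leqslant\theta_n\leqslant\theta^{2^n}$, and (a) follows from $u_n=(t^{**}-t^*)\theta_n/(1-\theta_n)$.

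In case (b), $v_n=u_n$ and $\delta_n=u_n/2$, so $u_{n+1}=\left(\frac12-\frac\lambda8\right)u_n$. □

**EXAMPLE 2.5** Assume (H3), and take $\Omega=X=Y=\mathbb R$, $F=q$, $A(u,v)=cuv$ and $x_0=0$. Then (H1)–(H4) hold, $x_n=t_n$ and $y_n=s_n$, so the bounds (2.8) are attained. If $t^*<t^{**}$, the second root shows that the uniqueness radius $t^{**}$ cannot be increased. If $t^*=t^{**}$, the limit lies on the boundary of $B(x_0,t^{**})$.

## 3. Two consequences: twice-differentiable operators and operators with a Lipschitz derivative

It remains only to choose $K$, $c$ and $\eta$. We begin with the twice-differentiable case.

**THEOREM 3.1** (Ezquerro (1997, Theorem 2.4)) Let $F$ be twice Fréchet differentiable on $\Omega$. Let $k,\beta,\eta>0$ satisfy $k\beta\eta\leqslant\frac12$, and let $\|A\|=\alpha\leqslant k$. Suppose that

$$\|\Gamma_0\|\leqslant\beta,\qquad\|y_0-x_0\|\leqslant\eta,\qquad\|F''(x)-A\|\leqslant k-\alpha\quad(x\in\Omega).$$

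Let $t^*\leqslant t^{**}$ be the roots of $g(t)=\frac k2t^2-\frac t\beta+\frac\eta\beta$, and define

$$t_0=0,\qquad s_n=t_n-\frac{g(t_n)}{g'(t_n)},\qquad t_{n+1}=s_n-\frac\alpha2\,\frac{(s_n-t_n)^2}{g'(t_n)}. \tag{3.1}$$

If $\overline{B(y_0,t^*-\eta)}\subset\Omega$, then the iterates $x_n,y_n$ of (1.2) are well defined, lie in $\overline{B(x_0,t^*)}$, and converge to a solution $x^*$ of (1.1). No other solution lies in $B(x_0,t^{**})\cap\Omega$, and

$$\|x^*-x_n\|\leqslant t^*-t_n,\qquad\|x^*-y_n\|\leqslant t^*-s_n,\qquad n\geqslant0.$$

*Proof.* Take $K=\beta k$ and $c=\beta\alpha$. Then $q=\beta g$, the sequences (3.1) coincide with (2.2), and (H1), (H3) and (H4) hold. The map $x\mapsto F'(x)-A(x,\cdot)$ has derivative $F''(x)-A$. By the mean value inequality it is Lipschitz on the convex set $\Omega$ with constant $k-\alpha$, which gives (H2). Apply Theorem 2.3 with $L=K$. □

The original statement also assumes $\|F''(x)\|\leqslant k$, which follows from the other hypotheses. We turn to the Lipschitz case.

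**THEOREM 3.2** (Ezquerro (1997, Theorem 3.3), with the domain condition supplied) Let $a,b,k>0$ and $\alpha\geqslant0$. Suppose that

$$\|\Gamma_0F(x_0)\|\leqslant\frac ab,\qquad\|\Gamma_0A\|\leqslant\frac\alpha b,\qquad\|\Gamma_0(F'(x)-F'(y))\|\leqslant k\|x-y\|\quad(x,y\in\Omega).$$

Let $N$ satisfy

$$b+\frac{2\alpha}k\leqslant N\leqslant\frac{b^2}{2ak}; \tag{3.2}$$

such an $N$ exists exactly when $\alpha\leqslant\frac b{4a}(b-2ak)$. Let $r_1\leqslant r_2$ be the roots of $p(t)=\frac{kN}2t^2-bt+a$, and define $t_n$ by (3.1) with $p$ in place of $g$. Suppose that $\overline{B(y_0,r_1-a/b)}\subset\Omega$, as is the case if $\overline{B(x_0,r_1)}\subset\Omega$.

Then (1.2) is well defined and converges to a solution $x^*\in\overline{B(x_0,r_1)}\cap\Omega$ of (1.1), with $\|x^*-x_n\|\leqslant r_1-t_n$ for $n\geqslant0$. No other solution lies in $B(x_0,r)\cap\Omega$, where

$$r=r_2+\frac{2(N-b)}{kN}.$$

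*Proof.* Take $K=kN/b$, $c=\alpha/b$ and $\eta=a/b$. Then $q=p/b$, the scalar sequences coincide with (2.2), and (H1) and (H4) hold. The right inequality in (3.2) is (H3). The left one says that $k+c\leqslant K-c$, so $c\leqslant K$ and (H2) follows from the triangle inequality. Apply Theorem 2.3 with $L=k$. Since $r_1+r_2=2b/(kN)$, the radius $2/k-r_1$ equals $r$. □

**REMARK 3.3** Theorem 2.4 above gives explicit error bounds in both settings, with $\lambda=\alpha/k$ for Theorem 3.1 and $\lambda=\alpha/(kN)$ for Theorem 3.2. The upper bounds and the double-root formulas are those of Ezquerro (1997, Theorem 2.5 and Remark 3.5). The lower bounds printed there have $\sqrt{1-\lambda}$ in place of $1-\lambda$ in $\mu_n$.

The next two examples justify the corrections announced in the introduction.

**EXAMPLE 3.4** Let $\Omega=(-\frac12,\frac12)$, $F(x)=x-1$, $x_0=0$ and $A=0$, with $\alpha=0$, $a=b=N=1$ and $k=\frac12$. Every hypothesis printed in Ezquerro (1997, Theorem 3.3) holds, but $F$ has no zero in $\Omega$. Some domain condition is therefore necessary in Theorem 3.2.

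**EXAMPLE 3.5** Let $\Omega=\mathbb R$, $F(x)=(x-1)(x-10)$, $x_0=0$ and $A(u,v)=\frac32uv$. Theorem 3.1 applies with $k=2$, $\alpha=\frac32$, $\beta=\frac1{11}$ and $\eta=\frac{10}{11}$. Here $g=F$, $\theta=\frac1{10}$ and $\lambda=\frac34$, and (3.1) gives

$$t^*-t_1=\frac{46}{1331}<0.035.$$

The lower bound with $\sqrt{1-\lambda}$ would be $9/199>0.045$, so it fails.

## 4. Conclusions

The two convergence theorems for (1.2) are cases of Theorem 2.3. Its proof rests on the scalar identity (2.3) and the factorization (2.7). The identity replaces the sign analysis of the scalar iteration function and also yields the explicit error bounds. The factorization, together with one first-order Taylor remainder, replaces both the three-integral representation and the separate decomposition for the Lipschitz case. Only one induction is needed, and no second derivative appears in it.

The parameter $N$ requires no technique of its own. It is the constant $K$ in different units, and its lower bound in (3.2) is the triangle inequality for $F'(x)-A(x,\cdot)$.

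For $A=0$ and $c=0$, Theorem 2.3 is the Newton–Kantorovich theorem with uniqueness in the open ball, a result we have not invoked. Beyond what this argument needs for Newton's method, the operator estimates for general $A$ require only the bound on the correction step and the single line (2.7).
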